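# Optimal Scaling of Moreau–Yosida MALA in the Transient Phase: the 0.360 Rule for Lasso Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crucinio, Durmus, Jiménez and Roberts showed that the Moreau–Yosida Metropolis-adjusted Langevin algorithm (MY-MALA), started at stationarity on a product of $d$ Laplace laws, should use a proposal variance of order $d^{-2/3}$ and an acceptance rate of 0.360. We show that this rule needs neither stationarity nor independence. We consider $\ell^1$-penalized regression posteriors with any design matrix of bounded norm, and start the chain at a Gaussian perturbation of a point that may be far from equilibrium. The acceptance frequency is then an explicit function of the step size and of the current density of coordinates at zero. The chain follows a time change of the Langevin diffusion, and adapting the step size towards 0.360 makes this time change as fast as possible throughout burn-in.

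## 1 Introduction

Langevin-based Markov chain Monte Carlo methods are usually tuned by monitoring the proportion of accepted proposals. Optimal scaling theory supports this practice. For a smooth product target in dimension $d$, the Metropolis-adjusted Langevin algorithm (MALA) should use a variance of order $d^{-1/3}$ and an acceptance rate of 0.574 [18]. However, the theory assumes a stationary chain, whereas tuning takes place during burn-in. For smooth targets the difference matters: out of stationarity the appropriate variance can be of order $d^{-1/2}$, and the stationary rule no longer applies [2, 8, 11].

In sparse regression the potential contains an $\ell^1$ norm, whose gradient is commonly replaced by that of its Moreau–Yosida envelope [6, 15]. Crucinio, Durmus, Jiménez and Roberts [3] analyzed the resulting algorithm, MY-MALA, on the stationary product Laplace distribution. They found a new regime, with variance of order $d^{-2/3}$ and optimal acceptance rate 0.360. They anticipate that stationarity and independence can be relaxed, but do not consider what would become of the tuning rule.

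We ask whether the number 0.360 belongs to the stationary Laplace product or only to the kink of $|x|$. Should a user who is far from equilibrium, on a correlated lasso posterior, still aim for it? The smooth case suggests a negative answer, but the answer is positive. Our main contributions are:

1) We identify the acceptance frequency of MY-MALA out of stationarity, for a class of non-product targets that includes the Bayesian lasso with a dense design. No convexity or decay of correlations is assumed (Theorem 1).

2) We show that the chain follows the Langevin diffusion under an explicit nonlinear time change, driven by the density of the coordinates at zero (Theorem 2).

3) We prove that the usual acceptance-rate adaptation, aimed at 0.360, is asymptotically the fastest slowly varying step-size rule, simultaneously at all times of the transient phase (Theorem 3).

Section 2 defines the algorithm and reviews related work. Section 3 states the results, Section 4 draws practical conclusions, and Section 5 discusses limitations. The proofs are in the appendices.

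## 2 Background

### 2.1 MY-MALA algorithms

We consider targets on $\mathbb R^d$ of the form
$$\pi(x)\propto e^{-G(x)},\qquad G(x)=F(x)+\|x\|_1, \tag{1}$$
with $F$ smooth. A fixed weight in front of the $\ell^1$ norm can be removed by rescaling $x$.

The envelope of $|x|$ with parameter $\lambda>0$ has derivative $s_\lambda(x)=\max\{-1,\min\{1,x/\lambda\}\}$. We set $s_0=\operatorname{sgn}$, with $\operatorname{sgn}0=0$, and apply scalar functions to vectors componentwise. As in [6], only the non-smooth term is regularized, so the drift is built from $b_\lambda=\nabla F+s_\lambda$.

At iteration $k$, with parameters $\sigma=\sigma_k$ and $\lambda=\lambda_k$, the algorithm proposes
$$Y_k=X_k-\tfrac{\sigma^2}{2}b_\lambda(X_k)+\sigma Z_k. \tag{2}$$
The logarithm of the Metropolis–Hastings ratio is
$$\rho_k=G(X_k)-G(Y_k)+\tfrac12\langle Y_k-X_k,\,b_\lambda(X_k)+b_\lambda(Y_k)\rangle+\tfrac{\sigma^2}{8}\big(\|b_\lambda(X_k)\|^2-\|b_\lambda(Y_k)\|^2\big). \tag{3}$$
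We put $I_k=\mathbf 1\{U_k\le e^{\rho_k}\}$ and $X_{k+1}=X_k+I_k(Y_k-X_k)$. The $Z_k$ are standard Gaussian vectors, the $U_k$ are uniform on $[0,1]$, and all are independent of each other and of $X_0$. Let $\mathcal F_k$ be generated by $X_0$ and $(Z_j,U_j)_{j<k}$.

For $F=0$ this is the algorithm studied in [3]. In that case $\lambda=\sigma^2/2$ gives P-MALA [15] and $\lambda=0$ gives subgradient MALA.

### 2.2 Optimal scaling and related works

The stationary theory begins with [17, 18], and general frameworks for product targets are given in [5, 19]. Pillai [16] showed that proximal MALA scales like MALA on a class of smooth targets. The closest result to ours is [3, Theorems 2 and 3]. It treats $F=0$, $X_0\sim\pi$, $\sigma^2=\ell^2d^{-2/3}$ and $\lambda=O(\sigma^2)$. The acceptance rate tends to $2\Phi(-\ell^{3/2}/(72\pi)^{1/4})$, where $\Phi$ is the normal distribution function, and each coordinate has a Langevin limit.

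The transient phase was first studied in [2], mainly for Gaussian targets. For random walk Metropolis on smooth products, [8, 9] obtain a nonlinear diffusion that is not a time change of the Langevin diffusion. They find that a constant acceptance rate between 1/4 and 1/3 performs well. For MALA, [8] gives formal calculations, and [11] proves a limit with variance $d^{-1/2}$ for smooth changes of a Gaussian measure. We know of no published transient-phase scaling limit for a non-differentiable target.

Non-asymptotic results for non-smooth targets include the spectral gap bounds of [14] and the composite sampler of [13], which uses a stronger oracle. They do not identify limiting acceptance rates.

We borrow three general ideas: local equilibrium, from hydrodynamic limits [10]; forgetting an initial condition by shifting the noise [7]; and transport inequalities for diffusions [4].

## 3 Optimal scaling of MY-MALA in the transient phase

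The objects $F$, $X_k$ and so on depend on $d$. The constants $B,t_0,\ell_\pm$ below do not.

**A1.** $F(x)=\sum_{j=1}^n f_j((\mathbf Ax)_j)$, where $n$ is arbitrary, $\|\mathbf A\|_{\rm op}\le B$, and the $f_j\in C^4(\mathbb R)$ have derivatives of orders 2, 3 and 4 bounded by $B$.

This covers the Laplace product, the lasso $F(x)=\frac12\|\mathbf Ax-y\|^2$, the elastic net and $\ell^1$-penalized logistic regression.

**A2.** $X_0\sim N(x^d,t_0\mathrm I_d)$, where $t_0>0$ and $x^d$ is any point with $\|\nabla F(x^d)\|^2\le Bd$.

For instance, $x^d$ may be a posterior mode, since there $\|\nabla F\|_\infty\le1$.

**A3.** The parameters $\sigma_k=\ell_kd^{-1/3}$ and $\lambda_k\in[0,Bd^{-2/3}]$ are $\mathcal F_k$-measurable. Moreover $0<\ell_-\le\ell_k\le\ell_+$, and $|\ell_{k+1}-\ell_k|\le\gamma_d$ for a deterministic sequence $\gamma_d\to0$.

### 3.1 The acceptance rate

Let $\varphi_t$ be the $N(0,t)$ density. The kernel estimate of the density of coordinates at zero is $\hat p(x)=d^{-1}\sum_i\varphi_{d^{-2/3}}(x_i)$. Define
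$$a(\ell,p)=2\Phi\Big(-\frac{\ell^{3/2}p^{1/2}}{(18\pi)^{1/4}}\Big),\qquad h(\ell,p)=\ell^2a(\ell,p). \tag{4}$$

**Theorem 1.** *Assume A1–A3 and fix $T>0$. For any integers $k_d\ge0$ and $J_d\to\infty$ with $k_d+J_d\le Td^{2/3}$,*
$$\frac1{J_d}\sum_{k=k_d}^{k_d+J_d-1}\big\{I_k-a(\ell_k,\hat p(X_k))\big\}\to0\quad\text{in probability.}$$

*Proof.* See Appendix A.

The design and the data enter only through $\hat p$. For $p=1/2$, the Laplace density at zero, (4) is the formula of [3].

The averaging over iterations reflects the main difficulty. In [9, 11], a law of large numbers over coordinates determines the conditional acceptance probability. Here $\rho_k$ comes from about $d^{2/3}$ coordinates within distance $O(d^{-1/3})$ of zero, each contributing $O(d^{-1/3})$. Its conditional mean therefore has fluctuations of order one, and these are biased by all previous decisions. We show that they evolve as an autonomous Metropolis chain on a sequence space, which equilibrates before $\hat p$ has moved.

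**Remark 1.** The perturbation in A2 cannot simply be dropped. If $F=0$ and $X_0=0$, then (3) gives $\rho_0\le-\frac12\|Y_0\|_1$ for every $\lambda$. The acceptance probability is then at most $(\mathbb E e^{-\sigma|Z_{0,1}|/2})^d\le e^{-cd^{2/3}}$.

### 3.2 The diffusion limit

Let $L$ solve the $d$-dimensional equation
$$\mathrm dL_\tau=-\tfrac12b_0(L_\tau)\,\mathrm d\tau+\mathrm dB_\tau,\qquad L_0\sim N(x^d,t_0\mathrm I_d), \tag{5}$$
where $(B_\tau)$ is a Brownian motion. Girsanov's theorem gives weak existence, and monotonicity of $\operatorname{sgn}$ gives pathwise uniqueness, so there is a unique strong solution.

**Proposition 1.** *Under A1–A2, the measure $\mu_\tau=d^{-1}\sum_i\operatorname{Law}(L_{\tau,i})$ has a continuous density. Let $p_d(\tau)$ be its value at zero. On compact time intervals the functions $p_d$ are uniformly bounded and equicontinuous, and $|\mu_\tau*\varphi_r(0)-p_d(\tau)|\le Cr^{1/4}$ for $0<r\le1$.*

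*Proof.* See Appendix B.1.

The remaining results concern rules that use only the accept/reject record.

**A4.** For each $k$, $(\ell_k,\lambda_k)$ is a deterministic function of $I_0,\dots,I_{k-1}$.

Define the clock $\tau_k=\sum_{0\le j<k}I_j\sigma_j^2$.

**Theorem 2.** *Assume A1–A4 and fix $T>0$. The chain and $L$ can be coupled so that, in probability,*
$$\max_{k\le Td^{2/3}}d^{-1/2}\|X_k-L_{\tau_k}\|\to0,\qquad \max_{k\le Td^{2/3}}|\hat p(X_k)-p_d(\tau_k)|\to0.$$
*If $\ell_k\equiv\ell$, then also $\sup_{t\le T}|\tau_{\lfloor td^{2/3}\rfloor}-\tau^\ell_d(t)|\to0$ in probability, where $\tau_d^\ell$ solves $\dot\tau=h(\ell,p_d(\tau))$, $\tau(0)=0$.*

*Proof.* See Appendix B.2.

**Example 1 (product targets).** Let $F(x)=\sum_if(x_i)$, $x^d=(x,\dots,x)$ and $\ell_k\equiv\ell$. Then $p_d$ does not depend on $d$. The coordinates of the approximating process $L_{\tau^\ell_d(t)}$ are independent solutions of the nonlinear equation
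$$\mathrm d\bar L_t=h(\ell,\bar p_t)^{1/2}\mathrm d\bar B_t-\tfrac12h(\ell,\bar p_t)\{f'(\bar L_t)+\operatorname{sgn}\bar L_t\}\,\mathrm dt,$$
where $\bar p_t$ is the density of $\bar L_t$ at zero. This includes the potential $|x|+x^2/2$, which [3] examines by simulation.

### 3.3 Optimal tuning

By Theorem 2, every admissible rule moves along the same family of laws $(\operatorname{Law}(L_\tau))_{\tau\ge0}$. The distance of these laws to $\pi$, in total variation or relative entropy, is non-increasing in $\tau$. It is therefore natural to compare rules by their clocks.

For $p>0$, write $a(\ell,p)=2\Phi(-z)$. Then $h$ is proportional to $z^{4/3}\Phi(-z)$. This function is unimodal, because $z\varphi_1(z)/\Phi(-z)$ increases from $0$ to $\infty$. Its maximizer $z^*\approx0.915$ gives $a^*=2\Phi(-z^*)\approx0.360$, as in [3].

Hence the maximizer $\ell^*(p)$ of $h(\cdot,p)$ on $[\ell_-,\ell_+]$ is the projection onto this interval of the solution of $a(\ell,p)=a^*$, with $\ell^*(0)=\ell_+$. Put $h^*(p)=h(\ell^*(p),p)$, and let $\tau_d^*$ solve $\dot\tau=h^*(p_d(\tau))$, $\tau(0)=0$.

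**Theorem 3.** *Assume A1–A4 and fix $T>0$.*

*(a) For every such rule, $\sup_{t\le T}\big(\tau_{\lfloor td^{2/3}\rfloor}-\tau^*_d(t)\big)_+\to0$ in probability.*

*(b) Suppose that $\gamma_dd^{2/3}\to\infty$ and*
$$\ell_{k+1}=\operatorname{proj}_{[\ell_-,\ell_+]}\big(\ell_k+\gamma_d(I_k-a^*)\big). \tag{6}$$
*Then $\sup_{t\le T}|\tau_{\lfloor td^{2/3}\rfloor}-\tau^*_d(t)|\to0$ in probability.*

*Proof.* See Appendix B.3.

## 4 Practical implications

The same target acceptance rate should be used throughout burn-in, although the step size that achieves it changes. When the bounds $\ell_\pm$ are not active, $\ell^*(p)\approx1.85\,p^{-1/3}$. The number of iterations needed to reach diffusion time $\tau$ is then approximately
$$0.81\,d^{2/3}\int_0^\tau p_d(t)^{2/3}\,\mathrm dt.$$

The recursion (6) is a constant-gain version of a standard adaptation scheme [1]. It attains this cost without knowledge of $p_d$, for any gain with $d^{-2/3}\ll\gamma_d\ll1$.

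Proximal methods make the posterior mode easy to compute, so it is a tempting starting point. Remark 1 shows that exact zeros can freeze the chain. Theorem 2 shows that Gaussian noise of any fixed variance removes the problem.

## 5 Discussion

On smooth targets, being out of equilibrium contributes a term of order $d\sigma^4$ to the log-acceptance ratio. The kink contributes a variance of order $d\sigma^3$, so it restricts the step size first. Its contribution is also local, and equilibrates in a number of iterations that does not grow with $d$. These two facts explain why the stationary rule survives.

Our results hold on bounded intervals of diffusion time and in the normalized Euclidean distance. They are not total variation mixing bounds, and we make no claim about how large $d$ must be in practice. We do not treat total variation penalties, envelopes with $\lambda\gg\sigma^2$, or step sizes that change abruptly. Abrupt changes might exploit the memory described in Appendix A.5, and we do not know whether they can beat $\tau_d^*$.

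## Appendix A. Proof of Theorem 1

### A.1 Notation and a priori bounds

Put $\varepsilon=d^{-1/3}$ and $n_d=\lceil(T+1)\varepsilon^{-2}\rceil$, and assume that $d$ is large. Constants $c,C$ depend only on $T,B,t_0,\ell_\pm$. "W.h.p." means with probability tending to one. Terms $o(1)$ are bounded by deterministic null sequences, uniformly in the iteration. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$.

Let $\psi_t=\partial_t\varphi_t=\varphi_t''/2$. For $\nu\le3$,
$$|\varphi_t^{(\nu)}(y)|\le Ct^{-(\nu+1)/2}e^{-y^2/4t},\qquad(\varphi_t^{(\nu)})^2\le Ct^{-\nu-1/2}\varphi_t. \tag{7}$$
We use Gaussian concentration [12]: a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. The same holds on Wiener space with the Cameron–Martin norm.

We realize the initial perturbation as a prehistory of the chain. Let $k_1=-\lceil t_0\varepsilon^{-2}\rceil$, $k_0=2k_1$ and $X_{k_0}=x^d$. For $k_0\le k<0$, take $\ell_k^2=t_0\varepsilon^{-2}/|k_0|$, $I_k=1$ and $Y_k=X_k+\ell_k\varepsilon Z_k$. Extend $(U_k)$ and the filtration accordingly. Then $X_0$ has the law in A2, and $c\le\ell_k\le C$ for all $k$.

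Set
$$S_k=\sum_{k_0\le j<k}I_j\ell_j^2,\qquad u_k=\frac{X_k}\varepsilon,\qquad v_k=\frac{Y_k}\varepsilon,\qquad\beta_k=-\frac\varepsilon2\nabla F(X_k).$$
Write $s(u)=s_{\lambda_k}(\varepsilon u)$, which equals $\operatorname{sgn}u$ for $|u|>B\varepsilon$. Then
$$v_k=u_k+\delta_k+\ell_kZ_k,\qquad\delta_k=\mathbf 1_{k\ge0}\,\ell_k^2\big(\beta_k-\tfrac\varepsilon2s(u_k)\big). \tag{8}$$
Finally, let $\omega_1(x)=x$ and $\omega_0(x)=|x|(|x|\wedge\varepsilon^{-1/8})$.

**Lemma 1.** *The following event $\mathsf E$ holds w.h.p. For all $k_0\le k\le n_d$:*

*(i) $\|\beta_k\|+\|\delta_k\|+\|Y_k-X_k\|\le C\varepsilon^{-1/2}$ and $\|\beta_{k+1}-\beta_k\|\le C\varepsilon^{1/2}$.*

*(ii) For $w\in\{(1,\dots,1),\omega_0(\beta_k),\omega_1(\beta_k)\}$, $\nu\in\{0,1\}$, $t\in(0,d]$, $\theta\in[0,d]$ and $y\in\mathbb R$,*
$$\big|\big\langle w,\ \varphi_t^{(\nu)}(v_k+\theta\beta_k-y)-\varphi^{(\nu)}_{t+\ell_k^2}(u_k+\delta_k+\theta\beta_k-y)\big\rangle\big|\le\|w\|\,t^{-1-\nu/2}\log d. \tag{9}$$

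*Proof.* (i) The Gaussian matrix with columns $Z_k$ has $o(d)$ columns, so its operator norm is at most $2\sqrt d$ w.h.p. Hence $\|\sum_{j<k}I_j\ell_j\varepsilon Z_j\|\le C\sqrt d$, whatever the decisions. Since $\nabla F$ is Lipschitz,
$$\|X_k-x^d\|\le C\sqrt d+C\varepsilon^2\sum_{j<k}\|X_j-x^d\|.$$
Gronwall's lemma and A2 give $\|\nabla F(X_k)\|\le C\sqrt d$, and (i) follows.

(ii) For fixed parameters, the inner product is conditionally centred and is $C\|w\|t^{-1-\nu/2}$-Lipschitz in $Z_k$. So half of the bound (9) fails with probability at most $2e^{-c\log^2d}$.

For $t<d^{-2}$, (9) follows directly from (7). Given (i), the same is true when $y$ is at distance more than $d^2$ from every $u_{k,i}$. On the remaining parameter set, the inner product divided by $\|w\|$ has a Lipschitz constant polynomial in $d$. A union bound over $k$ and an $\mathcal F_k$-measurable grid of polynomial size concludes. ∎

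### A.2 The configuration near the kink

Let $\hat p_k=\hat p(X_k)$ and $K_k=1\vee\sup_y\varepsilon^2\#\{i:|u_{k,i}-y|\le1\}$.

Suppose that $0<t\le C\varepsilon^{-2}$ and that $z\in\mathbb R^d$ satisfies $\|z\|\le C(1+t)\varepsilon^{-1/2}$. At most $\|z\|^2/(1+t)\le C\varepsilon^{-2}(1+t)^{1/2}$ indices have $z_i^2>1+t$. Summing over unit intervals for the other indices gives
$$\varepsilon^2\sum_ie^{-c(u_{k,i}+z_i-y)^2/t}\le CK_k(1+t)^{1/2}. \tag{10}$$
By (7), it follows that
$$\|\varphi_t^{(\nu)}(u_k+z-y)\|\le CK_k^{1/2}\varepsilon^{-1}t^{-(\nu+1)/2}(1+t)^{1/4}. \tag{11}$$

**Lemma 2.** *On $\mathsf E$, for $k_1\le k\le n_d$:*

*(i) $K_k\le C$.*

*(ii) $\hat p_{k+1}=\hat p_k+o(1)$, and $|\hat p_k-d^{-1}\sum_i\varphi_r(X_{k,i})|\le Cr^{1/4}+o(1)$ for fixed $r\in(0,1]$.*

*(iii) Let $\Gamma$ be continuous on $\mathbb R\setminus\{0\}$ with $|\Gamma(u)|\le Ce^{-cu^2}$. Let $\Gamma_i$ be numbers with $|\Gamma_i|\le C(e^{-cu_{k,i}^2}+\beta_{k,i}^2)$. Suppose that $\Gamma_i=\Gamma(u_{k,i})+o(1)$ uniformly over the indices with $|\beta_{k,i}|\le\varepsilon^{1/4}$ and $u_{k,i}$ in any given compact subset of $\mathbb R\setminus\{0\}$. Then*
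$$\varepsilon^2\sum_i\Gamma_i=\hat p_k\int\Gamma+o(1).$$
*This is uniform when $\Gamma$ depends continuously on a parameter in a compact set.*

*Proof.* Let $P_k^\nu(t,y)=\varepsilon^2\sum_i\varphi_t^{(\nu)}(u_{k,i}-y)$. Suppose that $I_j=1$ and $\nu\in\{0,1\}$. Apply (9), then remove $\delta_j$ using the mean value theorem, Cauchy–Schwarz and (11). This gives
$$|P^\nu_{j+1}(t,y)-P^\nu_j(t+\ell_j^2,y)|\le\varepsilon^{1/2}\big\{t^{-1-\nu/2}\log d+C\mathbf 1_{j\ge0}K_j^{1/2}(1+t)^{-3/4-\nu/2}\big\}. \tag{12}$$
Iterate (12) from $k$ back to $k_0$. There the time argument is at least $c\varepsilon^{-2}$, so $|P^\nu_{k_0}|\le C\varepsilon^\nu$ by (7).

For $\nu=0$ and $t=1$ we obtain $K_k\le C+C\max_{0\le j<k}K_j^{1/2}$. This proves (i) by induction. For $\nu=1$ and $t\le\varepsilon^{-2}$ we then obtain
$$\sup_y|P_k^1(t,y)|\le C\varepsilon^{1/2}\big\{(t^{-3/2}+t^{-1/2})\log d+t^{-1/4}\big\}. \tag{13}$$

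We have $\hat p_k=P_k^0(1,0)$ and $\partial_yP^0_k=-P^1_k$. By convolution, $|\partial_tP_k^0(t,y)|\le Ct^{-1/2}\sup_{y'}|P_k^1(t/2,y')|$. Hence $P_k^0(t,y)=\hat p_k+o(1)$, locally uniformly in $t>0$ and $y$. With (12), this proves the first part of (ii). Integrating $\partial_tP^0_k(t,0)$ from $1$ to $r\varepsilon^{-2}$ proves the second.

For continuous $\Gamma$ with compact support,
$$\varepsilon^2\sum_i(\Gamma*\varphi_t)(u_{k,i})=\int\Gamma(y)P_k^0(t,y)\,\mathrm dy=\hat p_k\int\Gamma+o(1).$$
Letting $t\to0$ and using (i) proves (iii) when $\Gamma_i=\Gamma(u_{k,i})$.

In the general case, $\varepsilon^2\|\beta_k\|^2\to0$, and only $O(\varepsilon^{-3/2})$ indices have $|\beta_{k,i}|>\varepsilon^{1/4}$. The indices with $|u_{k,i}|$ large contribute arbitrarily little by (i). Those with $|u_{k,i}|$ small contribute arbitrarily little by the case just proved. That case also handles the remaining indices. ∎

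The next lemma shows that $\nabla F$ has no effect near the kink, although it is controlled only in Euclidean norm.

**Lemma 3.** *On $\mathsf E$, for $0\le k\le n_d$, $0\le\theta\le\ell_+^2$ and $t>0$,*
$$\Big|\varepsilon\sum_i\{\psi_t(u_{k,i}+\theta\beta_{k,i})-\psi_t(u_{k,i})\}\Big|\le C\varepsilon^{1/5}\,\frac\theta t\,(1+t^{-3/2}). \tag{14}$$
*Moreover,*
$$\int_0^{\ell_k^2}t\,\varepsilon\sum_i\big(\beta_{k,i}\varphi_t'+\beta_{k,i}^2\varphi_t\big)(u_{k,i}+t\beta_{k,i})\,\mathrm dt=o(1). \tag{15}$$

*Proof.* For $\nu\in\{0,1\}$, define
$$V_k^\nu(t,\theta,y)=\varepsilon\big\langle\omega_\nu(\beta_k),\ \varphi_t^{(\nu)}(u_k+\theta\beta_k-y)\big\rangle.$$
The function $\omega_\nu$ vanishes at zero and has Lipschitz constant $R_\nu$, where $R_1=1$ and $R_0=2\varepsilon^{-1/8}$.

Let $j\ge k_1$, $I_j=1$, $t\le C/\varepsilon$ and $\theta\le\ell_+^2+t$. We modify $V^\nu_{j+1}(t,\theta,y)$ in four steps, using Lemma 1, Cauchy–Schwarz, (7) and (11).

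- Replacing $\omega_\nu(\beta_{j+1})$ by $\omega_\nu(\beta_j)$ costs $CR_\nu\varepsilon^{1/2}t^{-(\nu+1)/2}(1+t)^{1/4}$.
- Replacing $\theta\beta_{j+1}$ by $\theta\beta_j$ costs $CR_\nu\varepsilon(1+t)t^{-1-\nu/2}$.
- Applying (9) costs $CR_\nu\varepsilon^{1/2}t^{-1-\nu/2}\log d$.
- Removing the term in $s(u_j)$ from $\delta_j$ costs $CR_\nu\varepsilon^{1/2}(1+t)^{-3/4-\nu/2}$.

Therefore
$$\big|V^\nu_{j+1}(t,\theta,y)-V^\nu_j(t+\ell_j^2,\theta+\mathbf 1_{j\ge0}\ell_j^2,y)\big|\le CR_\nu\varepsilon^{1/2}t^{-\nu/2}(t^{-1}+t^{-1/4})\log d. \tag{16}$$

For $\nu=1$ and $t\le1$, iterate (16) over the last $\lceil1/\varepsilon\rceil$ accepted steps. These exist because of the prehistory. The terminal value is $O(\varepsilon^{1/4})$ by (11), and the errors sum to at most $C(\varepsilon^{1/2}t^{-3/2}+\varepsilon^{1/4})\log d$. Thus
$$\sup_y|V_k^1(t,\theta,y)|\le\varepsilon^{1/5}(1+t^{-3/2}),$$
and by convolution this extends, up to a constant, to all $t>0$.

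Convolving $V^1_k(t/2,\theta,\cdot)$ with $\varphi''_{t/2}$ bounds $|\varepsilon\langle\beta_k,\psi_t'(u_k+\theta\beta_k)\rangle|$ by $C\varepsilon^{1/5}t^{-1}(1+t^{-3/2})$. Integrating in $\theta$ gives (14). The bound on $V^1_k$ also handles the first term of (15).

For $\nu=0$ and $t\le\ell_+^2$, iterate over $\lceil\varepsilon^{-1/3}\rceil$ accepted steps. Since $\omega_0(x)\le x^2$, the terminal value is $O(\varepsilon^{1/6})$ by (7). Hence $V_k^0(t,t,0)\le Ct^{-1}\varepsilon^{1/8}\log d$. This handles the second term of (15) for the indices with $|\beta_{k,i}|\le\varepsilon^{-1/8}$.

For the other indices, use the Green function of Brownian motion with drift:
$$\int_0^\infty\varphi_t(u+t\beta)\,\mathrm dt=|\beta|^{-1}e^{-u\beta-|u\beta|}\le|\beta|^{-1}.$$
Their contribution is at most $C\varepsilon\cdot\varepsilon^{1/8}\|\beta_k\|^2\le C\varepsilon^{1/8}$. ∎

### A.3 The log-acceptance ratio

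Define
$$\chi(u,v)=|u|-|v|+\tfrac12(v-u)(\operatorname{sgn}u+\operatorname{sgn}v).$$
For $uv\ne0$ this equals $(|u|-|v|)\mathbf 1\{uv<0\}$. Dropping the index $k$, put
$$Q(u,\beta,z)=|u|-|v|+\ell^2\beta s(v)+\tfrac{\ell z}2\{s(u)+s(v)\},\qquad\text{where }v=u+\ell^2\beta+\ell z,$$
$$\phi_i=\varepsilon Q\big(u_i,\beta_i,Z_i-\tfrac{\varepsilon\ell}2s(u_i)\big)-\tfrac{\sigma^2}8\{s(v_i)^2-s(u_i)^2\}.$$
The function $Q$ vanishes unless the segment $[u,v]$ meets $[-1,1]$. Hence
$$|Q(u,\beta,z)|\le C(1+|z|)\big(\mathbf 1\{|u|\le C(1+|z|)\}+|\beta|\mathbf 1\{|\beta|>1\}\big), \tag{17}$$
and $|\phi_i|/\varepsilon$ satisfies the same bound with $z=Z_i$. Set
$$\eta_k=\sum_i(\phi_i-\mathbb E_k\phi_i),\qquad M_k(t)=\varepsilon\sum_i\psi_t(u_{k,i}).$$

**Lemma 4.** *W.h.p., for all $0\le k\le n_d$,*
$$\rho_k=\eta_k+\int_0^{\ell_k^2}tM_k(t)\,\mathrm dt+o(1).$$

*Proof.* **The smooth part.** Let $\Delta=Y-X$ and $\Delta_F=\nabla F(Y)-\nabla F(X)$. By (3),
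$$\begin{aligned}\rho-\sum_i\phi_i={}&F(X)-F(Y)+\tfrac12\langle\Delta,\nabla F(X)+\nabla F(Y)\rangle\\&-\tfrac{\sigma^2}8\big\{2\langle b_\lambda(X),\Delta_F\rangle+2\langle s(v)-s(u),\Delta_F\rangle+\|\Delta_F\|^2\big\}.\end{aligned}\tag{18}$$
By A1, $\mathbb E\|\mathbf AZ\|_4^4\le Cd$. W.h.p., at every iteration,
$$\|Z\|_\infty\le\log d,\qquad\|\mathbf AZ\|_4\le Cd^{1/4},\qquad|\langle\nabla^2F(X)b_\lambda(X),Z\rangle|\le C\sqrt d\log d,$$
$$|D^3F(X)[Z,Z,Z]|\le d^{11/12}.$$
The first three bounds follow from concentration and Lemma 1(i). The cubic form is centred and has variance at most $Cd$ by the Gaussian Poincaré inequality, so Chebyshev's inequality and a union bound give the last.

It follows that $\|\Delta-\sigma Z\|\le C\varepsilon^{1/2}$ and $\|\mathbf A\Delta\|_4\le C\varepsilon^{1/4}$. By Taylor's formula, the first line of (18) equals
$$\tfrac1{12}D^3F(X)[\Delta,\Delta,\Delta]+O(\varepsilon)=\tfrac{\sigma^3}{12}D^3F(X)[Z,Z,Z]+O(\varepsilon)=o(1).$$

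For the second line, we have $\|\Delta_F\|\le C\varepsilon^{-1/2}$ and $\|\Delta_F-\sigma\nabla^2F(X)Z\|\le C\varepsilon^{1/2}$. Also, $s(v_i)\ne s(u_i)$ requires $|u_i|\le C\log d$ or $|\beta_i|>1$, so $\|s(v)-s(u)\|^2\le C\varepsilon^{-2}\log d$. The second line is therefore $O(\varepsilon^{1/2}\log d)$.

**The conditional mean.** Expanding the Gaussian density in the shift $\varepsilon\ell s(u_i)/2$ and using (17) gives
$$\begin{aligned}\mathbb E_k\phi_i={}&\varepsilon\,\mathbb E_kQ(u_i,\beta_i,Z_i)-\tfrac{\varepsilon^2\ell}2s(u_i)\,\mathbb E_k[Z_iQ(u_i,\beta_i,Z_i)]\\&-\tfrac{\varepsilon^2\ell^2}8\mathbb E_k[s(v_i)^2-s(u_i)^2]+O\big(\varepsilon^3(e^{-cu_i^2}+\beta_i^2)\big).\end{aligned}$$
The remainders sum to $O(\varepsilon)$. The third terms sum to $o(1)$ by Lemma 2(iii) with $\Gamma=0$.

For the second terms, use Lemma 2(iii) with $\Gamma(u)=\operatorname{sgn}(u)\,\mathbb E[Z_1\chi(u,u+\ell Z_1)]$. For each $z$, the function $u\mapsto\chi(u,u+\ell z)$ is supported on one side of zero and has integral zero. So $\int\Gamma=0$, and these terms also sum to $o(1)$.

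In the first term, Gaussian integration by parts gives
$$\mathbb EQ(u,\beta,Z_1)=|u|+\big[-|\cdot|*\varphi_{\ell^2}+\ell^2\beta\,s*\varphi_{\ell^2}+\tfrac{\ell^2}2s*\varphi'_{\ell^2}\big](u+\ell^2\beta).$$
The function $s-\operatorname{sgn}$ is odd, bounded and supported in $[-B\varepsilon,B\varepsilon]$. Replacing $s$ by $\operatorname{sgn}$ therefore changes this expression by $O(\varepsilon^2(e^{-cu^2}+\beta^2))$, which is again negligible.

Let $J(t)=\mathbb E|u+t\beta+\sqrt tZ_1|$. After the replacement, the expression is exactly
$$J(0)-J(\ell^2)+\ell^2J'(\ell^2)=\int_0^{\ell^2}tJ''(t)\,\mathrm dt,\qquad J''(t)=\big(\psi_t+2\beta\varphi_t'+2\beta^2\varphi_t\big)(u+t\beta).$$
Now apply (15), and (14) with $\theta=t$. ∎

We next express $M_k$ through past innovations. Define
$$\xi_j(t)=\varepsilon\sum_i\{\psi_t(v_{j,i})-\mathbb E_j\psi_t(v_{j,i})\},$$
$$D_j(t)=\mathbf 1_{j\ge0}\,\varepsilon\sum_i\{\psi_t(u_{j,i}+\delta_{j,i})-\psi_t(u_{j,i}+\ell_j^2\beta_{j,i})\}.$$
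By (7) and (10), $|D_j(t)|\le Ct^{-3/2}$ for $c\le t\le C\varepsilon^{-2}$. For $j\ge0$, Lemma 2(iii) gives, locally uniformly in $t>0$,
$$D_j(t)=-\tfrac12\ell_j^2\hat p_j\int\operatorname{sgn}(u)\psi_t'(u)\,\mathrm du+o(1)=\ell_j^2\hat p_j\psi_t(0)+o(1). \tag{19}$$

If $I_j=1$, then (14) shows that
$$M_{j+1}(t)=M_j(t+\ell_j^2)+D_j(t+\ell_j^2)+\xi_j(t)+O\big(\varepsilon^{1/5}/(1+t)\big).$$
Iterate back to $k_1$, where the terminal value is $O(\varepsilon)$ by (7). The errors sum to $O(\varepsilon^{1/5}\log d)$. Thus w.h.p., for all $0\le k\le n_d$,
$$\rho_k=\eta_k+c_k+\int_0^{\ell_k^2}tW_k(t)\,\mathrm dt+o(1), \tag{20}$$
where
$$W_k(t)=\sum_{k_1\le j<k}I_j\xi_j(t+S_k-S_{j+1}),\qquad c_k=\sum_{k_1\le j<k}I_j\int_0^{\ell_k^2}tD_j(t+S_k-S_j)\,\mathrm dt.$$
The $n$th most recent acceptance contributes $O(n^{-3/2})$ to $c_k$. In particular, $|c_k|\le C$.

### A.4 The memory of accepted moves

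The innovations in $W_k$ have been selected by the Metropolis rule, so $W_k$ is not a martingale sum. We control it pathwise.

Put $\eta_j=0$ for $j<0$. Fix $C_1$ large enough that all time arguments used below are at most $C_1\varepsilon^{-2}$, and define
$$\Xi_j=|\eta_j|+\max_{0\le n\le C_1\varepsilon^{-2}}(n+1)^{5/3}\int_n^{n+1}(t\wedge1)|\xi_j(t)|\,\mathrm dt.$$
For shifts $t'\ge0$ in this range,
$$\int_0^{\ell_+^2}t\,|\xi_j(t+t')|\,\mathrm dt\le C(1+t')^{-5/3}\,\Xi_j. \tag{21}$$

**Lemma 5.** *Fix $q\ge1$. For large $d$, on the $\mathcal F_j$-measurable event $\{K_j\le C,\ \|\beta_j\|\le C\varepsilon^{-1/2}\}$, we have $\mathbb P_j(\Xi_j>x)\le C_qe^{-qx}$ for all $x>0$.*

*Proof.* Let $\varsigma(t)=t^{-3/2}\wedge t^{-7/4}$. By (10), $\varepsilon^2\sum_i\mathbb E_j\varphi_t(v_{j,i})\le C$. Hence (7) bounds the conditional variance of $\xi_j(t)$ by $Ct^{-5/2}$. For $t\ge1$, the Gaussian Poincaré inequality improves this to $Ct^{-7/2}$.

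So $\xi_j(t)/\varsigma(t)$ is a sum of conditionally independent centred variables, each bounded by $C\varepsilon^{1/2}$, with total variance at most $C$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\mathbb E_je^{q|\xi_j(t)|/\varsigma(t)}\le C_q$ for every fixed $q$. The same inequality and (17) give $\mathbb E_je^{q|\eta_j|}\le C_q$.

The measure $(t\wedge1)\varsigma(t)\,\mathrm dt$ gives mass at most $C(n+1)^{-7/4}$ to $[n,n+1]$. By Jensen's and Markov's inequalities, the $n$th term in the maximum exceeds $x$ with probability at most $C_q\exp\{-qx(n+1)^{1/12}\}$, again for every fixed $q$. Summing over $n$, for $x\ge1$, completes the proof. ∎

**Lemma 6.** *For each $\alpha>0$ there is $H$ such that the following holds for large $d$ and each $0\le k\le n_d$. Let $k_{(1)}>k_{(2)}>\cdots$ be the accepted iterations in $[k_1,k)$. With probability at least $1-\alpha$,*
$$k-k_{(n)}\le Hn^2\quad\text{and}\quad\Xi_{k_{(n)}}\le H(1+\log n)\qquad\text{for all }n.$$

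*Proof.* Call $j<k$ *lucky* if $U_j\le(k-j)^{-1/2}$. Let $\mathcal N(r)$ count the lucky iterations in $[k-r,k)$. The law of this process does not depend on $k$ or $d$. Extended to all $r$, it satisfies $\mathcal N(1)=1$ and $\mathcal N(r)/\sqrt r\to2$ almost surely.

Let $q$ be a constant to be chosen. By the above and Lemma 5, there are $H_0,H_1$ such that, with probability at least $1-\alpha$, (20) holds and
$$r\le H_0\mathcal N(r)^2\ \ \text{for all }r,\qquad\Xi_j\le H_1+\tfrac2q\log(k-j)\ \ \text{for all }k_1\le j<k.$$
We claim that, on this event, every lucky $j$ with $k-j\ge R$ is accepted, for a suitable constant $R$.

Argue by induction on $j$. There is nothing to prove for $j<0$. For $j\ge0$, let $j_{(n)}$ be the $n$th most recent acceptance before $j$. By the induction hypothesis, $[j_{(n)},j)$ contains at most $n$ lucky iterations. Hence $\mathcal N(k-j_{(n)})\le n+k-j$, and so $k-j_{(n)}\le4H_0n^2(k-j)^2$. By (20) and (21),
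$$\rho_j\ge-C-\Xi_j-C\sum_nn^{-5/3}\,\Xi_{j_{(n)}}\ge-H_2-\frac{C_2}q\log(k-j).$$
Here $C_2$ does not depend on $q$, $H_0$ or $H_1$. Choose $q=1\vee4C_2$ and $R=e^{4H_2}$. Then $e^{\rho_j}\ge(k-j)^{-1/2}\ge U_j$, which proves the claim.

Consequently $\mathcal N(k-k_{(n)})\le n+R$, and both assertions follow. ∎

### A.5 The limiting chain

Let $\Pi(\mathrm du,\mathrm dv)=\varphi_1(v-u)\,\mathrm du\,\mathrm dv$. This measure is symmetric, and $\chi$ is antisymmetric. For $n\ge0$, put $g_n=\int_0^1t\,\psi_{t+n}\,\mathrm dt$. Then $g_{n+1}=g_n*\varphi_1$ and
$$g_0(u)=\int\chi(u,v)\varphi_1(v-u)\,\mathrm dv=\varphi_1(u)+|u|-(|\cdot|*\varphi_1)(u).$$
With $\zeta\sim N(0,1)$, direct integration gives
$$\|\chi\|^2_{L^2(\Pi)}=\mathbb E\int_0^{|\zeta|}(2u-|\zeta|)^2\mathrm du=\tfrac23\sqrt{2/\pi},\qquad\int|u|g_0=\int_0^1t\,\partial_t\sqrt{2t/\pi}\,\mathrm dt=\tfrac13\sqrt{2/\pi}. \tag{22}$$

Fix $\kappa\ge0$. Let $\mathcal W$ be the centred Gaussian process on $L^2(\Pi)$ with covariance $\kappa\langle\cdot,\cdot\rangle$, and set
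$$\eta=\mathcal W\big(\chi-g_0(u)\big),\qquad\xi_n=\mathcal W\big(g_n(v)-g_{n+1}(u)\big),\qquad c_*=\sum_{n\ge1}g_n(0).$$
By (7) and the Poincaré inequality, $\xi_n$ has standard deviation $O((n+1)^{-7/4})$.

Let $\mathsf M=\{(m_n)_{n\ge0}:\sup_n(n+1)^{3/5}|m_n|<\infty\}$. Define a Markov chain on $\mathsf M$ as follows. From $m$, draw a fresh copy of $(\eta,\xi)$ and propose $m'_n=m_{n+1}+\xi_n$. Accept with probability $1\wedge e^\rho$, where $\rho=\kappa c_*+m_0+\eta$.

In this subsection, $I_j$ denotes the $j$th decision of this chain and $N_j=I_0+\dots+I_{j-1}$. From the initial state $m$,
$$\rho_j=\kappa c_*+m_{N_j}+\sum_{j'<j}I_{j'}\,\xi_{j',\,N_j-N_{j'+1}}+\eta_j,\qquad I_j=\mathbf 1\{U_j\le e^{\rho_j}\}. \tag{23}$$

**Proposition 2.** *From every $m\in\mathsf M$, almost surely $N_j/j\to2\Phi(-\kappa^{1/2}/(18\pi)^{1/4})$.*

*Proof.* **Step 1: the chain keeps moving.** By the Borel–Cantelli lemma, there is a finite random $H$ with
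$$|\eta_j|+\sup_n(n+1)^{5/3}|\xi_{j,n}|\le H\sqrt{\log(j+2)}\qquad\text{for all }j.$$
Hence $|\rho_j|=O(\sqrt{\log j})$ by (23). Every large $j$ with $U_j\le j^{-1/20}$ is therefore accepted, and $N_j\ge j^{9/10}$ eventually.

If $\kappa=0$, then $\rho_j=m_{N_j}\to0$ and the result follows. Assume from now on that $\kappa>0$.

**Step 2: a reversible law.** Put $\bar m_n=-\kappa\int|u|g_n-\kappa\sum_{n'>n}g_{n'}(0)$. Then $\bar m_n\to0$, and
$$\bar m_{n+1}-\bar m_n=\kappa\int g_n\big(|\cdot|-|\cdot|*\varphi_1+\varphi_1\big)=\kappa\int g_ng_0. \tag{24}$$
Since $\int\psi_t\psi_{t'}=O((t+t')^{-5/2})$, this gives $\bar m_n=O(n^{-3/2})$.

Let $m_n=\bar m_n+\mathcal W(g_n(u))$. As $\|g_n\|_2=O(n^{-5/4})$, we have $m\in\mathsf M$ almost surely. The functions defining $(\eta,\xi)$ are orthogonal to all functions of $u$, so $(\eta,\xi)$ is independent of $m$. The resulting proposal and log-ratio are, by (22),
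$$m_n'=\bar m_{n+1}+\mathcal W(g_n(v)),\qquad\rho=\mathcal W(\chi)-\tfrac\kappa2\|\chi\|^2.$$

Tilt the law by $e^\rho$. The covariances do not change. The means of $m_n$, $m_n'$ and $\rho$ are shifted by $\kappa\int g_ng_0$, $-\kappa\int g_ng_0$ and $\kappa\|\chi\|^2$ respectively. By (24) and the symmetry $u\leftrightarrow v$, the tilted law of $(m,m',\rho)$ is the original law of $(m',m,-\rho)$. Hence, for bounded $\Psi$,
$$\mathbb E[\Psi(m,m')(1\wedge e^\rho)]=\mathbb E[e^\rho\Psi(m,m')(e^{-\rho}\wedge1)]=\mathbb E[\Psi(m',m)(1\wedge e^\rho)].$$
So the law of $m$ is reversible. Its mean acceptance probability is $2\Phi(-\kappa^{1/2}\|\chi\|/2)$, which by (22) is the claimed value.

**Step 3: the initial state is forgotten.** First, $\eta$ is not in the closed span of the $\xi_n$. To see this, take compactly supported continuous $r_1,r_2$ with zero integrals. The function $r_1(u)r_2(v)/\varphi_1(v-u)$ is orthogonal in $L^2(\Pi)$ to every sum of a function of $u$ and a function of $v$. It is not orthogonal to $\chi$ for suitable $r_1,r_2$, because
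$$\chi(1,1)-\chi(1,-2)-\chi(-1,1)+\chi(-1,-2)=1.$$
Thus $\eta$ is the sum of a function of $\xi$ and an independent non-degenerate Gaussian variable $\eta^\perp$.

Let $m,\tilde m\in\mathsf M$ and run the chain from $m$. By (23), the chain from $\tilde m$ makes the same decisions if each $\eta_j^\perp$ is shifted by the predictable amount $e_j=m_{N_j}-\tilde m_{N_j}$. By Step 1, $e_j^2=O(j^{-27/25})$, so $\sum_je_j^2<\infty$ almost surely.

Stop the shift just before $\sum e_j^2$ exceeds a constant $R$. The corresponding Girsanov martingale is bounded in $L^2$ and has a positive limit. So the law of the shifted noise is equivalent to that of the unshifted noise. Letting $R\to\infty$, every almost sure property of the decisions from $\tilde m$ also holds almost surely from $m$.

**Step 4: conclusion.** Under the stationary law of Step 2, $N_j/j$ converges by Birkhoff's theorem. An invariant random variable of a stationary Markov chain is almost surely a function of the initial state. So from some $\tilde m\in\mathsf M$ the limit is almost surely constant. By Step 3, the same constant is the limit from every $m\in\mathsf M$. Taking expectations under the stationary law identifies it. ∎

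### A.6 Proof of Theorem 1

Let $k$ be uniform on $\{k_d,\dots,k_d+J_d-1\}$ and independent of the chain. Then $k\to\infty$ in probability. Put $\ell=\ell_k$ and $\kappa=\ell^3\hat p_k$. For fixed $J$, A3 and Lemma 2(ii) bound the $L^1$ norm of the average in Theorem 1 by
$$\mathbb E\Big|\frac1J\sum_{j=0}^{J-1}I_{k+j}-a(\ell,\hat p_k)\Big|+o(1). \tag{25}$$
It suffices to show that every subsequence has a further subsequence along which (25) vanishes as $d\to\infty$ and then $J\to\infty$.

For $0\le n\le\varepsilon^{-2}$ and $j\ge0$, define
$$m_n=\int_0^{\ell^2}tW_k(t+n\ell^2)\,\mathrm dt,\qquad\xi_{j,n}=\int_0^{\ell^2}t\,\xi_{k+j}(t+n\ell^2)\,\mathrm dt,$$
and set both to zero for larger $n$. By scaling, $\int_0^{\ell^2}t\,\psi_{t+n\ell^2}(y)\,\mathrm dt=\ell g_n(y/\ell)$.

**The initial state.** By Lemma 6 and (21), with probability at least $1-\alpha$,
$$|m_n|\le CH\sum_{n'\ge1}(n+n')^{-5/3}(1+\log n')\le CH(n+1)^{-3/5}\qquad\text{for all }n.$$
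So, along a subsequence, $(\kappa,m)$ converges in law for the product topology, and the limit of $m$ lies in $\mathsf M$ almost surely.

**The recursion.** Fix $j$ and apply (20) at iteration $k+j$. By Lemma 6, for each fixed $n$ the $n$th most recent acceptance lies at a tight distance from $k$. So w.h.p. it is a non-negative iteration, and its values of $\ell$ and $\hat p$ differ from those at $k$ by $o_{\mathbb P}(1)$. By (19) and the summable bound $Cn^{-3/2}$,
$$c_{k+j}=\kappa c_*+o_{\mathbb P}(1).$$

In the integral of $W_{k+j}$, we replace $\ell_{k+1},\dots,\ell_{k+j}$ by $\ell$. This costs $o_{\mathbb P}(1)$, for the following reason. By Lemma 6 and (21), acceptances older than the $n_0$th contribute arbitrarily little when $n_0$ is large. The others lie at a tight distance from $k$. For fixed $j'\in\mathbb Z$ and $R$, the variance bound in the proof of Lemma 5 shows that
$$\int_0^R\big((t\wedge1)|\xi_{k+j'}(t)|\big)^{3/2}\,\mathrm dt$$
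is bounded in probability. By Hölder's inequality, $\int_0^{t_1}t\,\xi_{k+j'}(t+t_2)\,\mathrm dt$ is then equicontinuous in probability in $(t_1,t_2)$ on compact subsets of $[0,\infty)^2$.

Therefore $\rho_{k+j}$ satisfies (23) up to $o_{\mathbb P}(1)$, with $\eta_{k+j}$ and $I_{k+j'}$ in place of $\eta_j$ and $I_{j'}$.

**The innovations.** Conditionally on $k$ and $\mathcal F_{k+j}$, any finite subvector of $(\eta_{k+j},\xi_{j,0},\xi_{j,1},\dots)$ is a sum of $d$ independent centred vectors. By (10) and (17), their third absolute moments sum to $O(\varepsilon^{1/2})$ w.h.p.

Lemma 2(iii) shows that the covariance matrix is $\kappa$ times the Gram matrix in $L^2(\Pi)$ of the functions $\chi-g_0(u)$ and $g_n(v)-g_{n+1}(u)$, up to $o_{\mathbb P}(1)$. Apply Lyapunov's theorem to the conditional characteristic functions, successively in $j$. Jointly with $(\kappa,m)$, the innovations and the $U_{k+j}$ converge to the conditionally independent inputs of the chain in Section A.5.

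**Conclusion.** In the limit, ties $U_j=e^{\rho_j}$ have probability zero. By induction on $j$, $(\kappa,I_k,\dots,I_{k+J-1})$ converges in law to $\kappa$ together with the first $J$ decisions of that chain. Proposition 2, applied conditionally on $(\kappa,m)$, and dominated convergence show that the limit of (25) tends to zero as $J\to\infty$. ∎

## Appendix B. Proofs of the diffusion limit and of optimality

### B.1 Proof of Proposition 1

Work on a fixed compact time interval. Gronwall's lemma gives $\mathbb E\|b_0(L_\tau)\|^2\le Cd$. Let $K(r)=\sup_\tau\|\mu_\tau*\varphi_r\|_\infty$, which is finite and non-increasing in $r$.

Apply Itô's formula to $t\mapsto d^{-1}\sum_i\varphi^{(\nu)}_{r+\tau-t}(L_{t,i}-y)$. By Cauchy–Schwarz and (7),
$$\|\mu_\tau*\varphi_r^{(\nu)}\|_\infty\le Ct_0^{-(\nu+1)/2}+CK(r)^{1/2}\int_0^\tau(r+t)^{-3/4-\nu/2}\,\mathrm dt.$$
Taking $\nu=0$ gives $K(r)\le C$. Taking $\nu=2$ then gives $\|\partial_r(\mu_\tau*\varphi_r)\|_\infty\le Cr^{-3/4}$ for $r\le1$.

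So $\mu_\tau*\varphi_r$ converges uniformly, with error $Cr^{1/4}$, to a bounded continuous density of $\mu_\tau$. For fixed $r$, Itô's formula shows that $\tau\mapsto\mu_\tau*\varphi_r(0)$ is Lipschitz, uniformly in $d$. This gives equicontinuity. ∎

### B.2 Proof of Theorem 2

Since $s_\lambda(x)$ is a subgradient of $|\cdot|$ at a point within $\lambda$ of $x$,
$$(x-x')\{s_\lambda(x)-\operatorname{sgn}x'\}\ge-2\lambda. \tag{26}$$

**Concentration for $L$.** We use the uniform Euclidean norm on paths over $[0,(T+2)\ell_+^2]$. For $\lambda>0$, let $L^\lambda$ solve (5) with $b_\lambda$ in place of $b_0$.

Since $s_\lambda$ is monotone, Gronwall's lemma shows that $L^\lambda$ is a $C$-Lipschitz function of $L_0$ and of the Brownian path in the Cameron–Martin norm. The constant does not depend on $\lambda$ or $d$. By (26), $\sup_\tau\|L^\lambda_\tau-L_\tau\|^2\le C\lambda d$. Letting $\lambda\to0$, every 1-Lipschitz path functional $\Psi$ satisfies
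$$\mathbb P(|\Psi(L)-\mathbb E\Psi(L)|>x)\le2e^{-cx^2}. \tag{27}$$

**The coupling.** Attach to each $Z_k$ a Brownian path on $[0,1]$ ending at $Z_k$, using independent bridges. W.h.p. all these paths are bounded by $C\sqrt d$.

Fix a pattern $\mathbf i\in\{0,1\}^{n_d}$. By A4 it determines the $\sigma_k$. Rescale and concatenate the paths with $\mathbf i_k=1$, and continue with an independent Brownian motion. This gives a Brownian motion independent of $X_0$. Let $L^{\mathbf i}$ be the solution of (5) that it drives from $X_0$. Each $L^{\mathbf i}$ has the law of $L$. Let $\tilde L$ be $L^{\mathbf i}$ at the realized pattern.

Let $\bar X$ be the continuous Euler interpolation of the accepted moves, with the same driving path as $\tilde L$. Then $\bar X_{\tau_k}=X_k$. By (26), on $[\tau_k,\tau_{k+1}]$,
$$\frac{\mathrm d}{\mathrm d\tau}\|\bar X-\tilde L\|^2\le C\|\bar X-\tilde L\|^2+C\|\bar X-X_k\|^2+2\sqrt d\,\|\bar X-X_k\|+2\lambda_kd.$$
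W.h.p. $\|\bar X-X_k\|\le C\varepsilon\sqrt d$ on every such interval. Hence w.h.p.
$$\max_k\|X_k-\tilde L_{\tau_k}\|^2\le C\varepsilon d. \tag{28}$$

There are only $2^{n_d}$ patterns. So (27) gives, for every 1-Lipschitz $\Psi$,
$$\mathbb E\Psi(\tilde L)-\mathbb E\Psi(L)\le\mathbb E\max_{\mathbf i}\{\Psi(L^{\mathbf i})-\mathbb E\Psi(L)\}\le Cn_d^{1/2}\le Cd^{1/3}.$$
By Kantorovich duality, $\tilde L$ and $L$ can be coupled at expected uniform distance $O(d^{1/3})$. Gluing this coupling to the chain and using (28) proves the first assertion.

**The density at zero.** For fixed $r$, the map $x\mapsto d^{-1}\sum_i\varphi_r(x_i)$ is $C_rd^{-1/2}$-Lipschitz. Apply (27), with a union bound over all patterns and all $k$, and then (28). This gives
$$\max_k\Big|d^{-1}\sum_i\varphi_r(X_{k,i})-\mu_{\tau_k}*\varphi_r(0)\Big|\to0\quad\text{in probability.}$$
Letting $r\to0$, Lemma 2(ii) and Proposition 1 prove the second assertion.

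**The clock.** Write $p_k=p_d(\tau_k)$, and let $\omega(\ell,p)$ be continuous. Cut the iterations into windows of length $J_d\to\infty$, with $J_d(\gamma_d+\varepsilon^2)\to0$. On each window, $\omega(\ell_k,p_k)$ varies by $o(1)$. Theorem 1 holds for arbitrary $k_d$, hence uniformly over the windows in $L^1$. Therefore
$$\max_{n\le T\varepsilon^{-2}}\Big|\varepsilon^2\sum_{0\le k<n}\omega(\ell_k,p_k)\{I_k-a(\ell_k,p_k)\}\Big|\to0\quad\text{in probability.} \tag{29}$$

Let $H(p)$ be continuous and positive, and take $\omega=\ell^2/H(p)$. By equicontinuity of the $p_d$, uniformly in $n\le T\varepsilon^{-2}$,
$$\int_0^{\tau_n}\frac{\mathrm d\tau}{H(p_d(\tau))}=\varepsilon^2\sum_{0\le k<n}\frac{h(\ell_k,p_k)}{H(p_k)}+o_{\mathbb P}(1). \tag{30}$$
If $\ell_k\equiv\ell$, choose $H=h(\ell,\cdot)$. The right side is then $n\varepsilon^2+o_{\mathbb P}(1)$, and the left side is $(\tau_d^\ell)^{-1}(\tau_n)$. Since $\tau_d^\ell$ is $\ell^2$-Lipschitz, the last assertion follows. ∎

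### B.3 Proof of Theorem 3

(a) Take $H=h^*$ in (30). Each summand is at most one, so $(\tau_d^*)^{-1}(\tau_n)\le n\varepsilon^2+o_{\mathbb P}(1)$. The function $\tau^*_d$ is increasing and $\ell_+^2$-Lipschitz, which proves (a).

(b) For any $\bar\ell\in[\ell_-,\ell_+]$, the recursion (6) gives
$$(\ell_{k+1}-\bar\ell)^2\le(\ell_k-\bar\ell)^2-2\gamma_d(\ell_k-\bar\ell)(a^*-I_k)+\gamma_d^2.$$
Sum this over windows of length $J_d'$, where $\gamma_d^{-1}\ll J_d'\ll\varepsilon^{-2}$. On each window, take $\bar\ell$ to be the initial value of $\ell^*(p_k)$. Since $\ell^*$ is continuous, $\ell^*(p_k)=\bar\ell+o(1)$ throughout the window. Hence
$$\varepsilon^2\sum_{0\le k<T\varepsilon^{-2}}\{\ell_k-\ell^*(p_k)\}(a^*-I_k)\le o(1).$$
By (29), we may replace $I_k$ by $a(\ell_k,p_k)$ at the cost of $o_{\mathbb P}(1)$.

The function $\{\ell-\ell^*(p)\}\{a^*-a(\ell,p)\}$ is continuous and non-negative on $[\ell_-,\ell_+]\times[0,C]$, and it vanishes only when $\ell=\ell^*(p)$. By compactness,
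$$\varepsilon^2\sum_{0\le k<T\varepsilon^{-2}}|\ell_k-\ell^*(p_k)|\to0\quad\text{in probability.}$$
So the right side of (30), with $H=h^*$, equals $n\varepsilon^2+o_{\mathbb P}(1)$ uniformly in $n$. This proves (b). ∎
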